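# When Can a Recurrent State Forget Its Fibers?

Claude

*Autonomous unpublished manuscript*

## Abstract

If a recurrent state has $d$ coordinates and its future depends on only $k$ predictive ones, the other $d-k$ directions appear disposable. Near a regular point they are. We determine how many can be removed on the whole state space. Let a corrector consist of $b$ continuous branches, and allow it an arbitrarily small predictive distortion. On a $d$-dimensional cube, the worst-case dimension it must retain is exactly $\lfloor k/b\rfloor$ when $k<2b$ and exactly $\lfloor d/b\rfloor$ when $k\ge 2b$. Thus one continuous corrector can always reduce a model of predictive dimension one to a graph. At predictive dimension two it may be unable to remove a single dimension, however large $d$ is. A guarantee independent of $d$ requires exactly $\lfloor k/2\rfloor+1$ branches.

The obstruction occurs in ordinary models. For normalized states of even width, it holds for an open dense set of readouts with two or more heads. For a unitary phase integrator with a quadratic readout, every continuous corrector with distortion below $1/(d-1)$ is onto, while at that distortion two dimensions suffice. A fixed number of random quadratic heads prevents all forgetting at inverse-polynomial tolerance, with probability tending to one.

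## 1 Introduction

A recurrent model $h_t=F(h_{t-1},x_t)$ often carries more state than its predictions need. One would like to insert a corrector $Q$ between updates that discards the surplus, and the noise stored in it, while leaving the trained update and readout untouched.

Predictive-state representations identify the part of a state that matters (Littman et al., 2001). Work on stable recurrences and continuous attractors studies the effect of contraction (Miller and Hardt, 2019; Ságodi et al., 2024). Zhang and Xu (2026) connect these ideas through *predictive fibers*, the sets of hidden states with a common future. They prove that an exact corrector eliminates at most $d-k$ directions at a regular point, and that a local section of the predictive quotient attains this bound.

A deployed corrector has to work on its whole domain, and local sections need not fit together. One might expect the price to be a few extra dimensions, bounded in terms of $k$ as in Whitney's embedding theorem. We show that the price can be every dimension. Our contributions are:

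- an exact formula for the worst-case retained dimension in terms of $d$, $k$ and the number of branches;
- a proof that, on spheres of even width, two heads generically force every sufficiently safe continuous corrector to be onto;
- a spectral certificate of this obstruction for quadratic heads, with an exact all-or-nothing threshold in a unitary recurrence; and
- a proof that a constant number of random quadratic heads satisfy the certificate with high probability.

## 2 The Topology of Safe Forgetting

Let the hidden domain $\mathcal H$ be the cube $I^d=[-1,1]^d$ or, for normalized states, the unit sphere $\mathbb S^{d-1}$. A future test $w$ has expected outcome $\phi_w(h)\in[0,1]$, and the predictive distance is
$$d_\infty(h,h')=\sup_w|\phi_w(h)-\phi_w(h')|.$$
We assume that $d_\infty$ is continuous. This holds for equicontinuous tests, and in particular for a finite bank of continuous tests. Identifying states at distance zero gives a compact metric space $\mathcal S$, the predictive quotient. Its dimension is the *predictive dimension*. Throughout, dimension means covering dimension.

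Every continuous $\Phi:\mathcal H\to\mathbb R^k$ defines a model of predictive dimension at most $k$. The state is held fixed, and an input $\omega\in\mathbb S^{k-1}$ requests a bit with mean $\frac12+c\langle\omega,\Phi(h)\rangle$, for a small $c>0$. If tests read the last output, then $d_\infty(h,h')=c\|\Phi(h)-\Phi(h')\|_2$. We call the coordinates of $\Phi$ *heads* and omit the factor $c$. A lower bound for these heads also holds for any model whose tests include them.

**Definition 1 (Branched corrector).** A *$b$-branch corrector* is an open cover $U_1,\dots,U_b$ of $\mathcal H$ with continuous maps $Q_i:U_i\to\mathcal H$. It is *$\delta$-safe* if $d_\infty(Q_i(h),h)\le\delta$ whenever $h\in U_i$. It *retains* dimension $\max_i\dim Q_i(U_i)$. Let $r_b$ be the least $r$ such that, for every $\delta>0$, some $\delta$-safe $b$-branch corrector retains dimension at most $r$.

A one-branch corrector is a continuous map. For $b>1$, the rule that selects a branch is unrestricted. For example, take $b$ continuous experts such that at each state at least one has distortion below $\delta$. The sets on which they do so form an open cover. Our lower bounds therefore apply to hard, randomized and history-dependent gating.

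**Theorem 2 (Exact retention law).** *Let $1\le k\le d$ and $b\ge1$. Over all models on $I^d$ of predictive dimension at most $k$,*
$$\max r_b=\begin{cases}\lfloor k/b\rfloor,&k<2b,\\[2pt] \lfloor d/b\rfloor,&k\ge2b.\end{cases}$$

The value $\lfloor d/b\rfloor$ can be reached by approximating the identity map, with no use of the fibers. Once $k\ge2b$, a small predictive quotient gives no worst-case advantage at all.

### 2.1 Constructing Safe Correctors

**Proposition 3 (Upper bounds).** *Every model on $I^d$ has $r_b\le\lfloor d/b\rfloor$. If its predictive dimension is at most $k$ and $k<2b$, then $r_b\le\lfloor k/b\rfloor$.*

*Proof.* Fix $\delta>0$. Triangulate $I^d$ by simplices of $d_\infty$-diameter at most $\delta$, and take the barycentric subdivision. Color each barycenter by the dimension of its simplex, so that the vertices of any new simplex have distinct colors. Divide the $d+1$ colors into $b$ groups of size at most $\lfloor d/b\rfloor+1$.

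Let $U_i$ consist of the points with a positive barycentric coordinate in group $i$. Let $Q_i$ delete the other coordinates and renormalize. Each point stays in its simplex, and the image lies in the $\lfloor d/b\rfloor$-skeleton.

For the second bound, $\mathcal S$ has a finite open cover by sets of diameter at most $\delta$, colored with $k+1$ colors so that sets of the same color are disjoint (Ostrand, 1965). Pull this cover back to $I^d$, split its members into connected components, and take a finite subcover $\{V_a\}$. Each $V_a$ is open and polygonally connected. Choose $h_a\in V_a$.

If $b\ge k+1$, use one branch per color and send $V_a$ to $h_a$. The images are finite.

If $b\le k<2b$, assign at most two colors to each branch, and let $U_i$ be the union of its sets. The nerve of these sets is a graph, and a partition of unity maps $U_i$ to it. Map the graph back to $I^d$ by sending vertex $a$ to $h_a$, and edge $aa'$ to a polygonal path from $h_a$ to $h_{a'}$ inside $V_a\cup V_{a'}$. The composite $Q_i$ has image of dimension at most one. It is $\delta$-safe because $h$ and $Q_i(h)$ always lie in a common $V_a$. ∎

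### 2.2 The Boundary Between One Head and Two

The lower bound comes from an orthogonal map that moves every state out of its own fiber.

**Lemma 4 (Two heads can detect a motion everywhere).** *For every $m\ge1$ there are a continuous $P:\mathbb S^m\to\mathbb C$ and an orthogonal map $R$ such that*
$$|P(Rx)-P(x)|\ge1\qquad\text{for all }x\in\mathbb S^m.$$
*When $m=2n-1$, one can take $R$ to be multiplication by $e^{2\pi i/N}$ on $\mathbb C^n$, for some integer $N$.*

The proof is in Appendix A.1. No real-valued $P$ has this property, since $P\circ R-P$ is nonpositive at a maximum of $P$ and nonnegative at a minimum. In the plane, the increments can sum to zero along every orbit without ever vanishing.

**Lemma 5 (Predictions determine homotopy classes).** *Let $\Phi:\mathbb S^m\to\mathbb R^k$ and an orthogonal $R$ satisfy $\|\Phi(Rx)-\Phi(x)\|>\delta\ge0$ for all $x$. Let $p,q:W\to\mathbb S^m$ be continuous maps from any space, with $\|\Phi\circ p-\Phi\circ q\|\le\delta$ everywhere. Then $p$ and $q$ are homotopic, by a homotopy that is stationary wherever $p=q$.*

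*Proof.* Neither $p(w)$ nor $q(w)$ equals $Rp(w)$. Project stereographically from $Rp(w)$ and join their images by a straight segment. ∎

**Proposition 6 (Lower bound).** *Let $m\ge1$ and $bm\le d$. There are $2b$ heads on $I^d$ for which every $\frac14$-safe $b$-branch corrector retains dimension at least $m$. If $b=1$ and $m=d$, its image contains $(-\frac12,\frac12)^d$.*

*Proof.* Take $P$ from Lemma 4, and let $e\in\mathbb S^m$ maximize $\operatorname{Re}P$. Choose a continuous $\kappa:I^m\to\mathbb S^m$ that sends $\{\|x\|_\infty\ge\frac12\}$ to $e$ and maps the open inner cube homeomorphically onto $\mathbb S^m\setminus\{e\}$. Put
$$\ell(x)=(\|x\|_\infty-\tfrac12)_+,\qquad \Psi(x)=P(\kappa(x))+\ell(x).$$
The choice of $e$ gives $\ell=(\operatorname{Re}\Psi-\operatorname{Re}P(e))_+$. Hence $|\Psi(x)-\Psi(x')|\le\frac14$ implies $|\ell(x)-\ell(x')|\le\frac14$, and therefore
$$|P(\kappa x)-P(\kappa x')|\le\tfrac12,\qquad x\in\partial I^m\ \Longrightarrow\ \kappa(x')=e.\tag{1}$$

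Write $h=(x_1,\dots,x_b,y)$ with $x_i\in I^m$, and use the heads $(\Psi(x_1),\dots,\Psi(x_b))\in\mathbb C^b$. Let
$$B_i=\{h:x_i\in\partial I^m\},\qquad p_i(h)=\kappa(x_i).$$
We use Čech cohomology of compact pairs with $\mathbb F_2$ coefficients. Let $u$ generate $\check H^m(\mathbb S^m,e)$, and set $\alpha_i=p_i^*u\in\check H^m(I^d,B_i)$. By the Künneth formula,
$$\alpha_1\smile\cdots\smile\alpha_b\ne0\quad\text{in }\check H^{bm}\Big(I^d,\bigcup_iB_i\Big).\tag{2}$$

Suppose that a $\frac14$-safe corrector retains dimension less than $m$. Shrink its cover to a closed cover $C_i\subseteq U_i$. By (1) and Lemma 5, $p_i$ and $p_i\circ Q_i$ are homotopic as maps of pairs
$$(C_i,C_i\cap B_i)\longrightarrow(\mathbb S^m,e).$$
The second map factors through $(K_i,K_i\cap p_i^{-1}(e))$, where $K_i=Q_i(C_i)$. This compact pair has no cohomology in degree $m$, because $\dim K_i<m$. So $\alpha_i$ restricts to zero on $(C_i,C_i\cap B_i)$.

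By excision and the exact sequence of a triple, $\alpha_i$ lifts to $\check H^m(I^d,C_i\cup B_i)$. The product of these lifts lies in $\check H^{bm}(I^d,I^d)=0$, contradicting (2).

If $b=1$ and $m=d$, the same homotopy gives $(\kappa\circ Q)^*u\ne0$ for every $\frac14$-safe $Q$. Thus $\kappa\circ Q$ is onto, and $Q$ covers the open inner cube. ∎

*Proof of Theorem 2.* Proposition 3 gives the upper bounds. For $k\ge2b$, apply Proposition 6 with $m=\lfloor d/b\rfloor$. For $k<b$ the claimed value is zero.

For $b\le k<2b$, use the first $k$ coordinates as heads, and suppose that a $\frac14$-safe corrector retains dimension zero. Take a closed shrinking $C_i$ of its cover. Each compact set $Q_i(C_i)$ splits into finitely many disjoint closed sets of diameter below $\frac14$. Their preimages in the sets $C_i$ give a closed cover of $I^k\times\{0\}$ with multiplicity at most $b\le k$. No member meets two opposite faces. This contradicts Lebesgue's covering theorem (Hurewicz and Wallman, 1941). ∎

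Proposition 6 survives a uniform perturbation of the heads by $\frac1{16}$, with tolerance $\frac18$. The heads may therefore be polynomials or one-hidden-layer tanh networks.

Regularity does not remove the obstruction either. Take $b=1$ and $m=d-2$, smooth $\Psi$, and add a small multiple of $y\in I^2$. The two resulting heads have rank two at every state, yet every $\frac18$-safe continuous corrector retains at least $d-2$ dimensions.

## 3 Generic, Explicit and Random Obstructions

We now take $\mathcal H=\mathbb S^{d-1}$ with $d\ge2$. Call a model *$\delta$-rigid* if every $\delta$-safe continuous corrector is onto.

In a rigid model, any composition of safe correctors and invertible updates is onto. No schedule of corrections can then bring all states into a proper subset. If the composition is Lipschitz, the area formula shows that its mean absolute Jacobian determinant is at least one.

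**Corollary 7 (Rigidity is generic).** *Let $d$ be even and $k\ge2$. In the uniform norm, an open dense set of continuous maps $\Phi:\mathbb S^{d-1}\to\mathbb R^k$ are $\delta$-rigid for some $\delta>0$.*

*Proof.* Consider the maps for which some orthogonal $R$ satisfies $\Phi(Rx)\ne\Phi(x)$ everywhere. They form an open set. By Lemma 5, their sufficiently safe correctors are homotopic to the identity, and hence onto.

For density, write $d=2n$ and take $P$ and $N$ from Lemma 4. Let $\mu_M(z)$ be the normalization of $(z_1^M,\dots,z_n^M)$, and let $R_M$ be multiplication by $e^{2\pi i/(NM)}$. Then $\mu_M(R_Mz)=e^{2\pi i/N}\mu_M(z)$. Given $\Phi_0$ and $\eta>0$, add $\eta P\circ\mu_M$ to its first two heads. The perturbation has norm at most $\eta\max|P|$, and the new map satisfies
$$\|\Phi(R_Mz)-\Phi(z)\|\ge\eta-\|\Phi_0(R_Mz)-\Phi_0(z)\|.$$
By uniform continuity, the right side is positive for all $z$ once $M$ is large. ∎

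These perturbations oscillate rapidly. We next show that quadratic heads already produce the obstruction, at explicit tolerances.

### 3.1 A Spectral Certificate

Let $A_1,\dots,A_k$ be real symmetric $d\times d$ matrices, and put
$$\Phi(x)=(x^\top A_ix)_{i\le k},\qquad A(\omega)=\sum_i\omega_iA_i.$$
Order eigenvalues increasingly. Along a path of matrices with simple spectrum, a unit $j$th eigenvector has a unique continuous continuation. A loop *reverses* that eigenvector if the continuation returns with the opposite sign.

**Theorem 8 (Rigidity certificate).** *Let $G\subseteq\mathbb S^{k-1}$ be path connected. Suppose that consecutive eigenvalues of $A(\omega)$ differ by more than $\delta$ for all $\omega\in G$. Suppose also that, for each $j$, some loop in $G$ reverses the $j$th eigenvector. Then every $\delta$-safe continuous corrector has odd degree. In particular, $\Phi$ is $\delta$-rigid.*

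*Proof.* Base all loops at one point $\omega_0\in G$, and choose coordinates in which $A(\omega_0)$ is diagonal with increasing entries. Define
$$S_j=\{x\in\mathbb S^{d-1}:x_{j+1}=\dots=x_d=0\},\qquad O_j=\{x\in\mathbb S^{d-1}:(x_1,\dots,x_j)\ne0\},$$
with $S_0=O_0=\varnothing$. Each $O_j$ deformation retracts onto $S_j$. By the five lemma, inclusion identifies
$$\mathcal C_j:=H_{j-1}(S_j,S_{j-1};\mathbb F_2)\cong H_{j-1}(O_j,O_{j-1};\mathbb F_2).$$
A basis of $\mathcal C_j$ is given by the hemispheres $e_j^\pm=\{x\in S_j:\pm x_j\ge0\}$. With $\sigma_j=e_j^++e_j^-$, we have $\partial e_j^\pm=\sigma_{j-1}$ for $j\ge2$.

Let $Q$ be $\delta$-safe. Along a loop $\omega(t)$, $0\le t\le1$, let $V(t)$ be the continuous orthogonal matrix of ordered eigenvectors with $V(0)=I$. Set
$$Q_t(x)=V(t)^\top Q(V(t)x).$$
If $x\in S_j$ with $j<d$, the quadratic form $A(\omega(t))$ is at most $\lambda_j$ at $V(t)x$. Safety makes it at most $\lambda_j+\delta<\lambda_{j+1}$ at $Q(V(t)x)$. Hence $Q_t(S_j)\subseteq O_j$, and this is trivial for $j=d$. The maps $Q_t$ therefore induce endomorphisms $c_j$ of $\mathcal C_j$ that commute with $\partial$ and do not depend on $t$.

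At the end of the loop, $D=V(1)$ is a diagonal sign matrix and $Q_1=D\circ Q\circ D$. Thus $c_j$ commutes with $D_*$. For a loop that reverses the $j$th eigenvector, $D_*$ exchanges $e_j^+$ and $e_j^-$. It follows that
$$c_je_j^+=\alpha_je_j^++\beta_je_j^-,\qquad c_je_j^-=\beta_je_j^++\alpha_je_j^-.$$
Put $\epsilon_j=\alpha_j+\beta_j$, so that $c_j\sigma_j=\epsilon_j\sigma_j$. For $j\ge2$,
$$\epsilon_j\sigma_{j-1}=\partial c_je_j^+=c_{j-1}\sigma_{j-1}=\epsilon_{j-1}\sigma_{j-1}.$$
Since $Q$ sends a point to a point, $\epsilon_1=1$, and hence $\epsilon_d=1$. Finally, $\sigma_d$ is the image of the fundamental class, so $\epsilon_d$ is the degree of $Q$ modulo two. ∎

No symmetry is assumed of $Q$. The sign reversals force it to act on hemispheres as an odd map would.

### 3.2 An All-or-Nothing Threshold

Let $d=2n\ge4$. The *phase integrator* has a unit state $z\in\mathbb C^n$, real inputs, and the unitary update $z\mapsto e^{ix_t}z$. It emits a bit with mean $\frac12+\operatorname{Re}\Phi(z)$, where
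$$\Phi(z)=\frac1{2(d-1)}\sum_{j=1}^n(2j-1)z_j^2.$$
A test applies an input word and reads the last bit. The word multiplies $\Phi$ by $e^{2i\sum_tx_t}$, so $d_\infty(z,z')=|\Phi(z)-\Phi(z')|$. The predictive quotient is the disk of radius $\frac12$.

Every state outside the $n$ coordinate circles is regular. Near such a state, an exact local corrector removes $d-3$ of the $d-1$ tangent directions.

**Theorem 9 (Sharp threshold).** *The phase integrator is $\delta$-rigid for every $\delta<1/(d-1)$. At $\delta=1/(d-1)$ it has a safe continuous corrector that retains at most two dimensions.*

*Proof.* The real quadratic form $\operatorname{Re}(e^{-it}\Phi)$ has eigenvalues $\pm(2j-1)/(2(d-1))$. All consecutive gaps equal $1/(d-1)$. Its eigenvectors are $e^{it/2}$ and $ie^{it/2}$ times the coordinate vectors of $\mathbb C^n$. The loop $0\le t\le2\pi$ reverses all of them, so Theorem 8 gives the first claim.

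For complex $|v|\le1$, let $E(v)$ be the unit vector with
$$z_n=\frac{v+1}{\sqrt{2(1+|v|^2)}},\qquad z_{n-1}=\frac{i(v-1)}{\sqrt{2(1+|v|^2)}}$$
and all other coordinates zero. Then
$$\Phi(E(v))=f(v)-\frac{z_{n-1}^2}{d-1},\qquad f(v)=\frac v{1+|v|^2}.$$
The map $f$ is a homeomorphism from the closed unit disk onto the closed disk of radius $\frac12$. Therefore $E\circ f^{-1}\circ\Phi$ has distortion at most $1/(d-1)$. Its image lies in a smooth image of a disk. ∎

Periodic readouts make the tolerance independent of $d$. Consider the four real heads
$$\big(e^{5id\operatorname{Re}\Phi},\,e^{5id\operatorname{Im}\Phi}\big),$$
whose predictive dimension is still two. If $Q$ is $\delta$-safe for them with $\delta<2$, then $5d\operatorname{Re}(\Phi\circ Q-\Phi)$ never equals $\pm\pi$. This function is nonpositive at a maximum of $\operatorname{Re}\Phi$ and nonnegative at a minimum, so it stays in $(-\pi,\pi)$. The same holds for the imaginary part. Thus $|\Phi\circ Q-\Phi|<\sqrt2\pi/(5d)<1/d$, and $Q$ is onto.

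### 3.3 Random Heads

A GOE matrix is a real symmetric matrix with independent centered Gaussian entries, of variance one above the diagonal and two on it.

**Theorem 10 (A fixed number of random heads).** *Let $A_1,\dots,A_{81}$ be independent $d\times d$ GOE matrices. With probability $1-O(d^{-1/26})$, the heads $(x^\top A_ix)_{i\le81}$ are $d^{-5}$-rigid.*

Here the predictive dimension stays bounded as the width grows, so almost all directions are locally redundant. The proof must find a reversing loop for each of the $d$ eigenvectors within the span of a fixed number of matrices. Appendix A.2 does so by showing that continued eigenvectors decorrelate under small changes of the starting matrix.

## 4 Discussion and Related Work

These results are consistent with the local codimension bound of Zhang and Xu (2026). They show that it need not be attained globally, even approximately. Linear heads on $\mathbb R^d$ are a favorable special case, since orthogonal projection onto their row space is a global corrector. For nonlinear heads, a positive separation margin does not imply that a safe continuous corrector can reduce dimension. Proposition 3 supplies a remedy: gate among $\lfloor k/2\rfloor+1$ branches.

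Topological obstructions to autoencoding are known (Batson et al., 2021; Kvalheim and Sontag, 2024). Closer to our setting, Jenkinson Alvarez (2026, Proposition 27) uses the Borsuk–Ulam theorem to show that a family of rank-one responses needs a continuous code of width $d$. The contexts there form a space of dimension $d-1$. In our examples the entire future is two-dimensional and $\Phi$ is a perfect code for it. The difficulty lies in returning continuously to a state that the frozen model reads correctly.

Classical homotopy theory also gives rigid examples. If $\Phi:\mathbb S^m\to\mathbb S^2$ is not null-homotopic, as with the Hopf map, then $\Phi\circ Q\simeq\Phi$ forces $Q$ to be onto. Such maps exist for every $m\ge2$ (Ivanov et al., 2016). That argument uses three heads and the topology of their image. Ours needs no topology in the quotient, which is a disk in Theorem 9, and it covers branched, generic and random models.

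Several ingredients are borrowed. Counting continuous branches, and bounding their number by dimension and cup products, goes back to Lusternik–Schnirelmann theory and Schwarz (1966); see also Smale (1987). The color grouping in Proposition 3 is the join decomposition used for Urysohn width (Balitskiy and Berdnikov, 2022). Lemma 4 is a discrete form of convex integration (Gromov, 1986). Maps that separate consecutive points of an orbit also appear in Tsukamoto et al. (2022).

The hemisphere induction in Theorem 8 adapts a classical proof of Borsuk's odd-degree theorem (see Matoušek, 2003). Eigenvector reversal is due to Herzberg and Longuet-Higgins (1963), and Agrachev and Lerario (2012) use eigenspace bundles to compute the homology of intersections of quadrics. The use of symmetry to force decorrelation in Appendix A.2 is in the spirit of Gowers (2008).

Our lower bounds concern safety at every state of the declared domain. They do not exclude correctors that fail on a small exceptional set, or a new model built directly on the quotient. The constants in Theorem 10 are not optimized, and we do not know whether three random heads suffice.

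## 5 Conclusion

With $b$ continuous branches, the predictive dimension $k$ bounds the dimension that must be retained exactly when $k<2b$. Beyond that boundary, the worst case is the same as if every hidden coordinate mattered. Simple unitary models and random quadratic readouts already show the obstruction. *A direction can be irrelevant to every future and still be impossible to remove continuously.*

## Impact Statement

This work is theoretical. It identifies cases in which a continuous compression module must violate a uniform safety requirement, whatever its size or training, and it gives the amount of gating that avoids this failure.

## References

- Agrachev, A. and Lerario, A. Systems of quadratic inequalities. *Proc. London Math. Soc.* 105, 2012.
- Anderson, G., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices.* Cambridge, 2010.
- Balitskiy, A. and Berdnikov, A. Waist of maps measured via Urysohn width. *Trans. Amer. Math. Soc.* 375, 2022.
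- Batson, J., Haaf, C. G., Kahn, Y., and Roberts, D. A. Topological obstructions to autoencoding. *JHEP*, 2021.
- Erdős, L., Yau, H.-T., and Yin, J. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.
- Gowers, W. T. Quasirandom groups. *Combin. Probab. Comput.* 17, 2008.
- Gromov, M. *Partial Differential Relations.* Springer, 1986.
- Herzberg, G. and Longuet-Higgins, H. C. Intersection of potential energy surfaces in polyatomic molecules. *Discuss. Faraday Soc.* 35, 1963.
- Hurewicz, W. and Wallman, H. *Dimension Theory.* Princeton, 1941.
- Ivanov, S. O., Mikhailov, R., and Wu, J. On nontriviality of certain homotopy groups of spheres. *Homology Homotopy Appl.* 18, 2016.
- Jenkinson Alvarez, R. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
- Kvalheim, M. D. and Sontag, E. D. Why should autoencoders work? *TMLR*, 2024.
- Littman, M., Sutton, R., and Singh, S. Predictive representations of state. *NeurIPS*, 2001.
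- Matoušek, J. *Using the Borsuk–Ulam Theorem.* Springer, 2003.
- Miller, J. and Hardt, M. Stable recurrent models. *ICLR*, 2019.
- Ostrand, P. A. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.
- Ságodi, Á., Martín-Sánchez, G., Sokół, P., and Park, I. M. Back to the continuous attractor. *NeurIPS*, 2024.
- Schwarz, A. S. The genus of a fiber space. *Amer. Math. Soc. Transl.* 55, 1966.
- Smale, S. On the topology of algorithms, I. *J. Complexity* 3, 1987.
- Tsukamoto, M., Tsutaya, M., and Yoshinaga, M. $G$-index, topological dynamics and the marker property. *Israel J. Math.* 251, 2022.
- Zhang, L. and Xu, C. What can a recurrent state safely forget? arXiv:2609.23366, 2026.

## A Proofs and Technical Details

### A.1 Proof of Lemma 4

By compactness and rescaling, it suffices to make $P\circ R-P$ nowhere zero.

**Odd spheres.** On $\mathbb S^{2n-1}\subset\mathbb C^n$, let $u(z)=\operatorname{Re}\sum_{l=1}^nz_l^{\,l}$. For every $z$, the trigonometric polynomial $t\mapsto u(e^{it}z)$ is nonconstant. Its oscillation is continuous in $z$ and so has a positive minimum. Choose $\Lambda$ so that $\theta=\Lambda u$ has oscillation at least $2\pi$ on every circle $\{e^{it}z\}$.

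Choose an odd $N$ such that $|\theta(e^{it}z)-\theta(z)|<1$ for all $z$ and all $|t|\le2\pi/N$. Put $\zeta=e^{2\pi i/N}$. For each $z$, every direction in the plane is then within angle $1$ of some $e^{i\theta(\zeta^jz)}$. Consequently the function
$$a\longmapsto\sum_{j=0}^{N-1}\exp\langle a,e^{i\theta(\zeta^jz)}\rangle,\qquad a\in\mathbb R^2=\mathbb C,$$
is at least $\exp(|a|\cos1)$ and has positive definite Hessian. It has a unique minimizer $a(z)$. This minimizer is continuous by the implicit function theorem, and $a(\zeta z)=a(z)$. Define
$$\rho(z)=\exp\langle a(z),e^{i\theta(z)}\rangle>0,\qquad g(z)=\rho(z)e^{i\theta(z)}.$$
Vanishing of the gradient at the minimizer says that $\sum_{j=0}^{N-1}g(\zeta^jz)=0$. Hence
$$P(z)=\frac1N\sum_{j=0}^{N-1}j\,g(\zeta^jz)$$
satisfies
$$P(\zeta z)-P(z)=g(z)-\frac1N\sum_{j=0}^{N-1}g(\zeta^jz)=g(z)\ne0.$$

**Even spheres.** Write $\mathbb S^{2n}=\{(z,s)\in\mathbb C^n\times\mathbb R:|z|^2+s^2=1\}$ and $\hat z=z/|z|$. With the objects above, set
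$$\tilde\theta(z)=\min(2|z|,1)\,\theta(\hat z),\qquad \tilde\theta(0)=0,\qquad c(z)=\frac i2\sum_{j=0}^{N-1}(-1)^je^{i\tilde\theta(\zeta^jz)}.$$
Since $N$ is odd, $c(z)+c(\zeta z)=ie^{i\tilde\theta(z)}$. Define
$$R(z,s)=(\zeta z,-s),\qquad \tilde P(z,s)=(2|z|-1)_+P(\hat z)+s\,c(z),$$
where the first term is zero for $|z|\le\frac12$. Then $\tilde P$ is continuous and
$$\tilde P(R(z,s))-\tilde P(z,s)=e^{i\tilde\theta(z)}\big[(2|z|-1)_+\rho(\hat z)-is\big].$$
The bracket is nonzero if $s\ne0$. If $s=0$, it equals $\rho(z)>0$. ∎

### A.2 Proof of Theorem 10

We may assume that $d$ is large. Put $M=\lceil d^{1/26}\rceil$. All implied constants are absolute.

We use the following standard facts about a GOE matrix $X$ (Anderson et al., 2010). Its eigenbasis is Haar distributed and independent of its eigenvalues. Its ordered eigenvalues have density proportional to
$$\prod_{a<a'}(\lambda_{a'}-\lambda_a)\,e^{-\sum_a\lambda_a^2/4}.\tag{3}$$
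Also $\|X\|\le3\sqrt d$ outside an event of exponentially small probability.

We also use the eigenvalue location theorem of Erdős et al. (2012). Let $\gamma_i$ be the $i/d$ quantile of the semicircle law on $[-2,2]$. For any $\varepsilon,D>0$ and all large $d$, with probability at least $1-d^{-D}$,
$$\max_i\big|\lambda_i/\sqrt{d+1}-\gamma_i\big|\le d^{-2/3+\varepsilon}.$$
The semicircle quantile function is $\frac23$-Hölder. Taking $\varepsilon=1/26$, and using Cauchy–Schwarz on the exceptional event, gives
$$\mathbb E|\lambda_i-\lambda_j|=O(M^{4/3}d^{-1/6})\qquad\text{whenever }|i-j|\le M^2.\tag{4}$$

**Step 1: orthogonality.** Fix $j$. Let $X$ have simple spectrum, with unit $j$th eigenvector $v$. For a symmetric matrix $B$, continue $v$ along
$$X\cos t+B\sin t,\qquad 0\le t\le\pi/2,$$
and call the endpoint $s_{X,v}(B)$. Matrices with a repeated eigenvalue form an algebraic cone $\Delta$ of codimension two. The path avoids $\Delta$ unless $B$ lies in the null set $\Delta+\mathbb RX$. Thus $s_{X,v}$ is a unit vector in the Hilbert space $L^2(\mathrm{GOE};\mathbb R^d)$.

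Suppose that $X'$ has simple spectrum and the same eigenlines as $X$, but that its $j$th eigenvector $v'$ is orthogonal to $v$. The reflection $T=I-2vv^\top$ commutes with both matrices, negates $v$ and fixes $v'$. Conjugating the paths gives
$$s_{X,v}(TBT)=-Ts_{X,v}(B),\qquad s_{X',v'}(TBT)=Ts_{X',v'}(B).$$
The GOE law is invariant under $B\mapsto TBT$. Hence
$$\langle s_{X,v},s_{X',v'}\rangle=0.\tag{5}$$

**Step 2: decorrelation.** Write $\Gamma(X,Y)\in[0,1]$ for the squared inner product of the vectors $s$ attached to $X$ and $Y$. It does not depend on the signs of the chosen eigenvectors. Let $X,Z$ be independent GOE matrices, and let
$$Y=X\cos\varphi+Z\sin\varphi,\qquad \pi/(2M)\le\varphi\le\pi/2.$$

Choose a set $J$ of $M^2$ consecutive indices containing $j$. For $i\in J$, exchange the $i$th and $j$th eigenvectors of $X$ to obtain
$$X^{(i)}=X+(\lambda_j-\lambda_i)(v_iv_i^\top-v_jv_j^\top).$$
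Each $X^{(i)}$ is a GOE matrix whose $j$th eigenvector is $v_i$. By (5) and Bessel's inequality,
$$\sum_{i\in J}\Gamma(X^{(i)},Y)\le1.$$

Put $Y^{(i)}=X^{(i)}\cos\varphi+Z\sin\varphi$. The pair $(X^{(i)},Y^{(i)})$ has the law of $(X,Y)$. Given $X$, the laws of $Y^{(i)}$ and $Y$ are translates of one Gaussian law. Their total variation distance is
$$O\big(\|X^{(i)}-X\|_F/\sin\varphi\big)=O(M|\lambda_i-\lambda_j|).$$
By (4), therefore,
$$\mathbb E\,\Gamma(X,Y)\le\mathbb E\,\Gamma(X^{(i)},Y)+O(M^{7/3}d^{-1/6}).$$
Average over $i\in J$ and use $M^{13/3}=O(d^{1/6})$ to obtain
$$\mathbb E\,\Gamma(X,Y)=O(M^{-2}).\tag{6}$$

**Step 3: reversing loops.** Let $f_1,f_2,f_3$ be the first three coordinate vectors of $\mathbb R^{81}$, and put
$$\omega_a=\cos\frac{\pi a}{2M}\,f_1+\sin\frac{\pi a}{2M}\,f_2,\qquad 1\le a\le M.$$
Their *fan* consists of the quarter circle from $f_1$ to $f_2$ and the quarter circles from each $\omega_a$ to $f_3$. Almost surely $A(\omega)$ has simple spectrum on the fan.

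Choose $j$th eigenvectors of the matrices $A(\omega_a)$ by continuation along the first quarter circle. Let $s_1,\dots,s_M$ be the corresponding vectors from Step 1. They depend only on $A_1$ and $A_2$.

If no loop in the fan reverses the $j$th eigenvector, then $s_1(A_3)=\dots=s_M(A_3)$, so their average has length one. For $a\ne a'$, the pair $(A(\omega_a),A(\omega_{a'}))$ has a law covered by (6). Since $A_3$ is independent of $A_1$ and $A_2$, the probability of having no reversing loop is at most
$$\mathbb E\Big\|\frac1M\sum_as_a\Big\|^2\le\frac1M+\max_{a\ne a'}\mathbb E|\langle s_a,s_{a'}\rangle|=O(1/M).$$

Build a fan on each of the 27 disjoint coordinate triples. Their matrices are independent. A union bound over $j$ shows that every eigenvector is reversed in some fan, except with probability
$$O(dM^{-27})=O(d^{-1/26}).$$
Join the fans by 26 further quarter circles. This gives a deterministic path-connected set $G\subset\mathbb S^{80}$ of total length $O(M)$.

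**Step 4: gaps.** For a GOE matrix $X$, let $g=\lambda_{j+1}-\lambda_j$. Condition on $\lambda_1,\dots,\lambda_j$ and on $\mu_a=\lambda_a-g$ for $a>j$. By (3), the conditional density of $g>0$ is proportional to
$$g\,\psi(g)\exp\Big(-\frac14\sum_{a>j}(\mu_a+g)^2\Big),$$
where $\psi$ is nonnegative and nondecreasing. If all $|\mu_a|\le28\sqrt d$, the exponential varies by a bounded factor on $[0,d^{-3/2}]$. For $\eta\le d^{-3/2}$, monotonicity of $\psi$ gives
$$\int_0^\eta g\psi(g)\,dg\le\eta^2d^3\int_0^{d^{-3/2}}g\psi(g)\,dg.$$
Summing over $j$, we obtain
$$\Pr\big(\text{some gap is at most }\eta,\ \|X\|\le27\sqrt d\big)=O(d^4\eta^2).\tag{7}$$

Outside an exponentially unlikely event, all $\|A_i\|\le3\sqrt d$. Then $\|A(\omega)\|\le27\sqrt d\,\|\omega\|_2$ for every $\omega\in\mathbb R^{81}$. Take a deterministic net of $G$ with mesh $d^{-11/2}/54$ and $O(Md^{11/2})$ points. At each of them $A(\omega)$ is a GOE matrix.

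By (7), all gaps at all net points exceed $2d^{-5}$, except with probability $O(Md^{-1/2})$. Moving to a nearest net point changes the matrix by at most $d^{-5}/2$ in operator norm, and so changes each gap by at most $d^{-5}$. Hence all gaps on $G$ exceed $d^{-5}$.

With probability $1-O(d^{-1/26})$, both hypotheses of Theorem 8 now hold for $\delta=d^{-5}$. ∎

### A.3 Where the Assumptions Enter

| Claim | Premise | What changes without it |
|---|---|---|
| Proposition 3 | The tolerance is positive. | For $k$ coordinate heads, every differentiable exact branch has rank at least $k$. |
| Proposition 6 | There are only $b$ branches. | With $b+1$ branches, the same model retains at most one dimension. |
| Theorem 8 | Gaps strictly exceed $\delta$. | Theorem 9 gives a two-dimensional corrector at equality. |
| Theorem 8 | Each eigenvector is reversed. | For diagonal heads, coordinatewise absolute value is an exact corrector that is not onto. |
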